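# Minimizing the Lifetime Shortfall with a Tangent Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with an exponential lifetime consumes at a constant rate and invests without constraints in a Black–Scholes market. Bayraktar and Young (2007a) proved that the strategy that minimizes her probability of lifetime ruin also minimizes her expected lifetime shortfall. We give a short proof of this theorem for every non-negative, non-increasing penalty on lifetime minimum wealth, and we recover their formulas for the value functions. The proof rests on the product rule, a tangent-line inequality, and Fatou's lemma. It uses no Hamilton–Jacobi–Bellman equation, and it does not assume the solution of the ruin problem.

In a separate argument, we derive from one formula their two results that penalizing ruin or shortfall *at death*, with a floor on wealth, increases leverage.

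## 1. Introduction

We consider how a retiree should invest when she must finance a fixed rate of consumption until a random time of death. She might minimize the probability that her wealth ever falls to a given level. She might instead care how far it falls, and minimize her expected lifetime shortfall below that level.

Young (2004) solved the first problem. The main theorem of Bayraktar and Young (2007a, Theorems 3.2 and 3.3) is that, when borrowing is unrestricted, Young's strategy also solves the second. Their proof uses a verification theorem in two state variables, a Legendre transform of the Hamilton–Jacobi–Bellman (HJB) equation, and a double approximation of the penalty.

The simplest earlier proof that we know is in Bayraktar and Young (2007b, Section 2), and it also allows more general consumption. They prove a verification lemma for the probability of ruin, observe from the HJB equation that the optimal strategy does not depend on the ruin level, and approximate a general penalty by step functions. The reduction to ruin probabilities is their idea, and we keep it. The work that remains in their proof is the control problem for ruin, and that is the part we replace. Bäuerle and Bayraktar (2014) avoid verification for the all-time minimum of a controlled diffusion, but their time change does not preserve the time of death.

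This paper makes two contributions. (1) We solve the ruin problem at every level by using a single local martingale that is *affine* in wealth. We never apply Itô's formula to a non-linear function of an arbitrarily controlled wealth process. There is therefore no differential equation to solve, no minimization over the control, and no special treatment of the safe level, at which the ruin probability need not be twice differentiable. The device of combining a tangent line with the state-price density is borrowed from the martingale method for utility maximization; see Karatzas, Lehoczky, and Shreve (1987) and Cox and Huang (1989). (2) As a supplement, we express the extra investment caused by a penalty at death as a visibly positive term.

Section 2 contains the whole proof of the main theorem. Section 3 states the supplementary result, which is proved in Appendix A and is not used in Section 2. Section 4 is a summary.

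## 2. Probability of Lifetime Ruin and Expected Lifetime Shortfall

In Section 2.1, we describe the market and record two identities. In Section 2.2, we use them to minimize the probability of lifetime ruin, and in Section 2.3, we deduce the main theorem.

### *2.1. Financial Market*

Let $B$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. The time of death $\tau_d$ is exponential with rate $\lambda>0$ and is independent of $\mathcal F_\infty$. The riskless rate is $r>0$, the risky asset has drift $\mu>r$ and volatility $\sigma>0$, and the rate of consumption is a constant $c>0$.

A strategy $\pi$, the amount held in the risky asset, is *admissible* if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$. Wealth and minimum wealth are given by

$$dW_t=[rW_t+(\mu-r)\pi_t-c]\,dt+\sigma\pi_t\,dB_t,\quad W_0=w,\qquad M_t=m\wedge\min_{s\le t}W_s,$$

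in which $m\le w$. Our optimal strategies are functions of current wealth, so the results also hold if strategies must be adapted to the filtration of $W$.

If $w\ge c/r$, then $\pi=0$ keeps $M$ equal to $m$, and nothing can do better. We therefore assume that $w<c/r$.

Put $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$. The distance to the safe level, $Z_t=c/r-W_t$, satisfies

$$dZ_t=rZ_t\,dt-\sigma\pi_t(\theta\,dt+dB_t),\qquad Z_0=z:=c/r-w>0.\tag{2.1}$$

The state-price density $H_t=\exp(-\theta B_t-(r+\delta)t)$ satisfies $dH_t=-H_t(r\,dt+\theta\,dB_t)$. The product rule gives the first identity,

$$d(H_tZ_t)=-H_t(\sigma\pi_t+\theta Z_t)\,dB_t.\tag{2.2}$$

Thus, $HZ$ is a local martingale under every admissible strategy.

As in Young (2004), let

$$p=\frac{r+\lambda+\delta+\sqrt{(r+\lambda+\delta)^2-4r\lambda}}{2r}>1,\qquad\text{so that}\qquad r=\frac{\lambda}{p}+\frac{\delta}{p-1},\tag{2.3}$$

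and consider the strategy

$$\pi^*_t=\frac{\mu-r}{\sigma^2}\,\frac{1}{p-1}\left(\frac cr-W^*_t\right).\tag{2.4}$$

A star marks a process controlled by $\pi^*$. By (2.1), $Z^*$ is a geometric Brownian motion, so $Z^*>0$ and $\pi^*$ is admissible. Moreover,

$$(p-1)\,d\ln Z^*_t=\Big[(p-1)r-2\delta-\frac{\delta}{p-1}\Big]dt-\theta\,dB_t=(\lambda-r-\delta)\,dt-\theta\,dB_t,$$

because $pr=\lambda+\delta+\delta/(p-1)$ by (2.3). This gives the second identity,

$$e^{-\lambda t}(Z^*_t)^{p-1}=z^{p-1}H_t.\tag{2.5}$$

### *2.2. Probability of Lifetime Ruin*

The following result is due to Young (2004). We prove it directly from (2.2) and (2.5).

**Theorem 2.1.** *Let $y<m\le w<c/r$. For every admissible strategy,*

$$\mathbf P(M_{\tau_d}\le y)\ \ge\ \left(\frac{c-rw}{c-ry}\right)^p=\ \mathbf P(M^*_{\tau_d}\le y).\tag{2.6}$$

*Proof.* Let $b=c/r-y>z$ and $\tau=\inf\{t\ge0:Z_t=b\}$, with $\inf\emptyset=\infty$. The middle term of (2.6) is $(z/b)^p$. By independence, the left-hand side is $\mathbf P(\tau\le\tau_d)=\mathbf E[e^{-\lambda\tau}]$.

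Take the tangent line to $s\mapsto s^p$ at $Z^*_t$, evaluate it at $Z_t$, and discount:

$$L_t=e^{-\lambda t}\Big[(Z^*_t)^p+p\,(Z^*_t)^{p-1}(Z_t-Z^*_t)\Big].$$

By (2.5), $L=z^{p-1}[\,pHZ-(p-1)HZ^*]$. By (2.2), $L$ is therefore a local martingale, and $L_0=z^p$.

The tangent line is increasing, and by convexity its value at $b$ is at most $b^p$. For $t\le\tau$ we have $Z_t\le b$, so

$$L_t\le b^pe^{-\lambda t}.$$

In particular, $L_{t\wedge\tau}$ is bounded above. Fatou's lemma along a localizing sequence gives

$$z^p\le\mathbf E[L_{t\wedge\tau}]\le b^p\,\mathbf E[e^{-\lambda(t\wedge\tau)}].$$

Let $t\to\infty$ to obtain the inequality in (2.6).

If $\pi=\pi^*$, then $L_t=e^{-\lambda t}Z_t^p$, which lies in $[0,b^pe^{-\lambda t}]$ for $t\le\tau$. Thus, $L_{t\wedge\tau}$ is a bounded martingale. Its limit is $b^pe^{-\lambda\tau}$, whether or not $\tau$ is finite, so $z^p=b^p\,\mathbf E[e^{-\lambda\tau}]$. $\square$

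### *2.3. Expected Lifetime Shortfall*

For a penalty $f$, define $V^f(w,m)=\inf_\pi\mathbf E[f(M_{\tau_d})]$, the infimum being over all admissible strategies. We allow the value $+\infty$.

**Theorem 2.2.** *Let $m\le w<c/r$, and let $f:\mathbf R\to[0,\infty)$ be non-increasing. Then the strategy $\pi^*$ in (2.4) attains $V^f(w,m)$. If $f$ is also locally absolutely continuous, then*

$$V^f(w,m)=f(m)-\int_{-\infty}^m f'(y)\left(\frac{c-rw}{c-ry}\right)^p dy.\tag{2.7}$$

*In particular, for $x<c/r$, the strategy $\pi^*$ minimizes the expected lifetime shortfall $\mathbf E[(x-M_{\tau_d})_+]$, and the minimum is*

$$(x-m)_++\left(\frac{c-rw}{c-r(m\wedge x)}\right)^p\frac{c-r(m\wedge x)}{r(p-1)}.\tag{2.8}$$

*Proof.* We have $\mathbf P(M_{\tau_d}\le y)\ge\mathbf P(M^*_{\tau_d}\le y)$ for all real $y$: for $y<m$ this is (2.6), and otherwise both sides equal 1. Each set $\{f>s\}$ is empty or an increasing union of half-lines $(-\infty,y]$. Hence

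$$\mathbf P(f(M_{\tau_d})>s)\ge\mathbf P(f(M^*_{\tau_d})>s).$$

Integrating over $s>0$ shows that $\pi^*$ is optimal.

If $f$ is locally absolutely continuous, then

$$f(M^*_{\tau_d})=f(m)+\int_{-\infty}^m(-f'(y))\,\mathbf 1_{\{M^*_{\tau_d}\le y\}}\,dy.$$

Tonelli's theorem and (2.6) give (2.7). For $f(y)=(x-y)_+$, we have $-f'=\mathbf 1_{(-\infty,x)}$ almost everywhere, and (2.7) becomes (2.8). $\square$

This completes the proof of Theorems 3.2 and 3.3 of Bayraktar and Young (2007a). Formulas (2.7) and (2.8) are their (3.16) and (3.19).

## 3. Ruin and Shortfall at Death

We keep the market of Section 2.1 and now penalize wealth at death. As in Bayraktar and Young (2007a), the problem ends early if wealth reaches a floor $\ell$, with $\ell<x<c/r$ and $\ell<m\le w<c/r$.

Put $a=c/r-x$ and $b=c/r-\ell$, and let $\tau$ again be the first time that $Z$ equals $b$. For $0<z<b$, define

$$U^g(z)=\inf_\pi\mathbf E[g(Z_{\tau\wedge\tau_d})].$$

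The choice $g(z)=\mathbf 1_{\{z\ge a\}}$ gives their probability of ruin at death, and $g(z)=(z-a)_+$ gives their expected shortfall at death.

They analyze these two cases through separate dual free-boundary problems. Bayraktar and Young (2010) and Cohen and Young (2016) use the same dual method for related piecewise constant running penalties. The next theorem covers both cases at once, without a transform. Its proof, unlike those in Section 2, does include a standard verification step.

**Theorem 3.1.** *Suppose that $g$ is zero on $(-\infty,a)$, non-decreasing and $C^1$ on $[a,b]$, and positive on $(a,b]$. A jump at $a$ is allowed. Then $U^g$ has a continuous derivative $u>0$ on $(0,b)$, and $U^g(z)=\beta z^p$ on $(0,a]$ for some $\beta>0$. It is optimal to invest the amount*

$$\pi^g(z)=\frac{\mu-r}{\sigma^2}\,\frac{z}{p-1}+\frac{2\lambda}{\mu-r}\,\frac{I(z)}{u(z)^{1+\kappa}},\qquad\kappa=\frac{(p-1)\lambda}{p\,\delta},\tag{3.1}$$

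*when $Z_t=z$. Here $I=0$ on $(0,a)$, and*

$$I(z)=g(a)u(a)^\kappa+\int_a^z g'(s)u(s)^\kappa\,ds,\qquad a\le z<b.$$

The first term of (3.1) is the strategy (2.4). The second is zero for $z<a$, and it is positive for $z>a$ because $g(z)>0$ there. Thus, the individual follows (2.4) when $x<w<c/r$ and invests strictly more when $\ell<w<x$. This is the comparison in Theorems 2.1, 2.3, 3.4, and 3.5 of Bayraktar and Young (2007a).

## 4. Summary and Future Research

Under the strategy (2.4), the discounted slope of $s\mapsto s^p$ at $Z^*_t$ is a constant multiple of the state-price density. The discounted tangent line is therefore a local martingale under every competing strategy. That local martingale does not involve the ruin level, which explains why one strategy is optimal for all ruin levels, and hence for the lifetime shortfall.

We have treated only constant consumption and unconstrained investment. We have not reproved the results of Bayraktar and Young (2007a) under a no-borrowing constraint, nor their semi-explicit dual formula for the probability of ruin at death. It would be of interest to find an equally short argument under the constraint.

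## Appendix A. Proof of Theorem 3.1

Besides basic facts about ordinary differential equations, we use two published results.

(i) Itô's formula holds for a continuous semimartingale and a function $v$ whose derivative is locally absolutely continuous, with any Borel version of $v''$ (Karatzas and Shreve, 1991, Section 3.7).

(ii) Let $\alpha$ and $\gamma$ be bounded Borel functions on $\mathbf R$. Suppose that $\alpha$ is bounded below by a positive constant and has bounded variation on compact intervals. Then $dX_t=\gamma(X_t)\,dt+\alpha(X_t)\,dB_t$ has a strong solution. Pathwise uniqueness is due to Nakao (1972); for weak existence and the Yamada–Watanabe theorem, see Karatzas and Shreve (1991, Sections 5.5 and 5.3).

*Construction.* Fix $\beta>0$, and write

$$R=\frac{z}{p-1}+\frac{\lambda}{\delta}\,\frac{I}{u^{1+\kappa}},\qquad 0<z\le b.$$

For $z<a$, set $u(z)=\beta p\,(z_+)^{p-1}$ and $I(z)=0$. On $[a,b]$, solve

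$$u'=\frac uR,\qquad I'=g'u^\kappa,\qquad u(a)=\beta pa^{p-1},\qquad I(a)=g(a)u(a)^\kappa.\tag{A.1}$$

In the region where $u>0$ and $R>0$, the right-hand sides are continuous and are locally Lipschitz in $(u,I)$. Both $u$ and $I$ are non-decreasing along the solution, so $R\ge z/(p-1)$. It follows that

$$u(a)\le u(z)\le\beta pz^{p-1},\qquad 0\le I(z)\le g(z)u(z)^\kappa.$$

The solution thus stays in a compact part of that region. It therefore exists on all of $[a,b]$ and depends continuously on $\beta$.

Let $v(z)=\int_0^z u(s)\,ds$. Since $\beta a^p\le v(b)\le\beta b^p$, we may choose $\beta$ so that $v(b)=g(b)$. We claim that

$$v-g=\frac{zu}{p}-\frac{I}{u^\kappa}\qquad\text{on }(0,b].\tag{A.2}$$

On $(0,a]$, this follows from the definitions. On $[a,b]$, by (A.1), the derivative of the right-hand side is

$$\frac up+\Big(\frac zp+\frac{\kappa I}{u^{1+\kappa}}\Big)u'-g'=\frac up+\frac{p-1}{p}Ru'-g'=u-g',$$

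which proves the claim. Multiplying (A.2) by $\lambda$ and using (2.3), we obtain

$$\lambda(v-g)=(rz-\delta R)\,u\qquad\text{on }(0,b].\tag{A.3}$$

*Lower bound.* Extend $v$ linearly beyond $b$, and take $v''=u/R$ on $(0,b]$ and $v''=0$ elsewhere. For an admissible $\pi$ and $t\le\tau$, let

$$K_t=e^{-\lambda t}v(Z_t)+\int_0^t\lambda e^{-\lambda s}g(Z_s)\,ds.$$

The functions $v$, $u$, and $g$ vanish on $(-\infty,0]$. By (i), (2.1), and (A.3),

$$e^{\lambda t}\,dK_t=\mathbf 1_{\{Z_t>0\}}\frac{u(Z_t)}{2R(Z_t)}\big(\sigma\pi_t-\theta R(Z_t)\big)^2dt-\sigma\pi_tu(Z_t)\,dB_t.$$

The process $K_{t\wedge\tau}$ lies in $[0,g(b)]$, so it is a submartingale. Letting $t\to\infty$ gives

$$v(z)\le\mathbf E\Big[e^{-\lambda\tau}g(b)+\int_0^\tau\lambda e^{-\lambda s}g(Z_s)\,ds\Big]=\mathbf E[g(Z_{\tau\wedge\tau_d})].$$

Equality holds if $Z_t>0$ and $\sigma\pi_t=\theta R(Z_t)$ before $\tau$.

*Attainment.* Let $\rho(\xi)=e^{-\xi}R(e^\xi)$ for $\xi\le\ln b$, and let $\rho(\xi)=\rho(\ln b)$ for larger $\xi$. This function is constant on $(-\infty,\ln a)$ and $C^1$ on $[\ln a,\ln b]$. It is therefore bounded and of bounded variation, and it is at least $1/(p-1)$. By (ii), applied to the Brownian motion $-B$, the equation

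$$dX_t=\big[r-2\delta\rho(X_t)-\delta\rho(X_t)^2\big]dt-\theta\rho(X_t)\,dB_t,\qquad X_0=\ln z,$$

has a strong solution. Then $Z=e^X>0$ solves (2.1) with the admissible strategy $\pi_t=\theta\rho(X_t)Z_t/\sigma$, and $\sigma\pi_t=\theta R(Z_t)$ before $\tau$. Hence $U^g=v$, and the feedback $\theta R/\sigma$, which is (3.1), is optimal. $\square$
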